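\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{observation}{Observation}

\title{A short proof of the tightness of semidefinite programming relaxations for sparse box-constrained quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khajavirad recently proposed a semidefinite programming (SDP) relaxation for sparse box-constrained quadratic programs. She proved that it describes the convex hull of the lifted feasible region whenever the variables with a positive square coefficient form connected components of size at most two. We give a short, self-contained proof of this theorem. From any feasible point of the relaxation, we construct a random point of the box whose moments exhibit it as a convex combination of lifted feasible points. The construction consists of one conditioning step and one explicit two-point distribution on the unit square, and it assumes no earlier convex hull theorem. We also recover the size bounds and the extension to larger components.
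\end{abstract}

\section{Introduction}\label{sec:intro}

Given a symmetric matrix $Q=(q_{ij})$ and a vector $d$, a box-constrained quadratic program asks for
\begin{equation}\label{eq:QP}\tag{QP}
\min\big\{x^\top Qx+d^\top x:\ x\in[0,1]^n\big\}.
\end{equation}
This amounts to minimizing a linear function over $\QP_n:=\conv\{(x,xx^\top):x\in[0,1]^n\}$. Anstreicher and Burer~\cite{AB10} showed that the basic SDP relaxation, strengthened by the inequalities of the Reformulation-Linearization Technique (RLT)~\cite{SA90}, describes $\QP_2$ but not $\QP_3$.

To take advantage of sparsity, Dey and Khajavirad~\cite{DK26} encode~\eqref{eq:QP} by a graph $G=(V,E,L)$. It has a node for each variable and an edge for each nonzero $q_{ij}$ with $i\neq j$. Node $i$ carries a \emph{plus loop} if $q_{ii}>0$ and a \emph{minus loop} if $q_{ii}<0$, and $L$ is the set of loops. We write $V^+$ and $V^-$ for the two corresponding disjoint sets of nodes. It costs nothing to let $G$ be a hypergraph, whose edges are arbitrary subsets of $V$ of size at least two. The set to be described is
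\begin{equation}\label{eq:PP}
\begin{split}
\PP(G):=\conv\Big\{z\in\R^{V\cup E\cup L}:\ & z_i\in[0,1]\ \ \forall i\in V,\quad z_e=\prod_{i\in e}z_i\ \ \forall e\in E,\\
& z_{ii}\ge z_i^2\ \ \forall i\in V^+,\quad z_{ii}\le z_i^2\ \ \forall i\in V^-\Big\},
\end{split}
\end{equation}
which is denoted by $\QP(G)$ when $G$ is a graph. It is shown in~\cite{DK26} that $\QP(G)$ is second-order cone representable if $V^+$ is a stable set. Khajavirad~\cite{Kha26} then introduced an RLT-enhanced SDP relaxation. The main result of that paper, Theorem~5 there, states that this relaxation gives an extended formulation for $\QP(G)$, that is, a convex set projecting onto $\QP(G)$, if the connected components of $V^+$ have at most two nodes.

The proof in~\cite{Kha26}, the only one we know of, has several layers. It first splits $\QP(G)$ into pieces by a decomposition theorem from~\cite{DK26,DPK18}. Pieces with one plus loop are handled by the convex hull theorem of~\cite{DK26} and a projection argument. For two plus loops, the proof starts from the description of $\QP_2$ in~\cite{AB10} and eliminates two slack variables from a nonlinear system. It then adds the neighboring nodes one at a time, forming and projecting a disjunctive formulation at each step. This induction also requires the closedness, the extreme points, and the recession cone of $\PP(G)$.

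We give a direct proof that needs none of these ingredients. Our contributions are the following.
\begin{itemize}
\item[$(i)$] For two adjacent nodes with plus loops, we show that the constraints of the relaxation guarantee that an explicit two-point distribution fits in the unit square (see Lemma~\ref{lem:two}). The only tool is the discriminant of a univariate quadratic.
\item[$(ii)$] We deduce the theorem by conditioning once on the nodes without plus loops (see Theorem~\ref{th:main}). The argument is the same for graphs and hypergraphs, so it also yields the result of~\cite{Kha26} on complete hypergraphs (see Corollary~\ref{cor:complete}).
\item[$(iii)$] We obtain from the same construction the results of~\cite{Kha26} on larger components and on formulations of polynomial size (see Theorems~\ref{th:large} and~\ref{th:poly}).
\end{itemize}

The relaxation and the results being reproved are due to Khajavirad, and both of our tools have precedents. H\"ossjer and Sj\"olander~\cite[Theorem~2]{HS22} determined the sharp bounds on the covariance of two bounded random variables with given means and variances. Their proof already uses affinely related two-point variables, parametrized essentially as ours are. Lemma~\ref{lem:two} is a variant in which the variances are only bounded from above, and a single choice of the parameter replaces their case analysis. Burer, Natarajan, and Willemsen~\cite{BNW} argue in the opposite direction and derive covariance bounds from the tightness of an SDP relaxation. Reading RLT variables as probabilities and conditioning on them is standard in the study of lift-and-project hierarchies~\cite{Lau03,Rot13,WJ04}. The idea of fixing the nodes without plus loops and then treating each component separately appears in~\cite[Theorem~6]{Kha26} and, in algorithmic form, in~\cite{Kha26b}.

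\paragraph{Organization.} Section~\ref{sec:relax} recalls the relaxation. Section~\ref{sec:exact} proves its exactness and then treats larger components. Section~\ref{sec:poly} bounds the size of the formulation in terms of treewidth.

\section{The RLT-enhanced SDP relaxation}\label{sec:relax}

Let $x_i$, $i\in V$, be indeterminates. For $S\subseteq V$ and $J\subseteq U\subseteq V$, write
\[
x^S:=\prod_{i\in S}x_i,\qquad f^U_J:=\prod_{i\in J}x_i\prod_{i\in U\setminus J}(1-x_i).
\]
On $\{0,1\}^U$, the RLT factor $f^U_J$ is the indicator function of the incidence vector $\mathbf 1_J$. Multiplying $x^S$ by $x_i+(1-x_i)$ for each $i\in U\setminus S$ gives the polynomial identity
\begin{equation}\label{eq:sum}
x^S=\sum_{J:\,S\subseteq J\subseteq U}f^U_J,\qquad \forall S\subseteq U.
\end{equation}

The relaxation has variables $z_S$ and $z_{ii}^S$ with $i\notin S$, where $z_\emptyset=1$, $z_{\{i\}}=z_i$, and $z_{ii}^\emptyset=z_{ii}$. We identify a node $i$ with the set $\{i\}$. As in~\cite[Section~5]{Kha26}, we record the variables in a linear functional $\Lambda$ on polynomials, given by
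\[
\Lambda(x^S):=z_S,\qquad \Lambda(x_i^2x^S):=z_{ii}^S .
\]
Monomials with no associated variable play no role and may be sent to zero.

Let $P\subseteq V^+$ and $M\subseteq V\setminus P$. For $R\subseteq P$, put $M_R:=(P\cup M)\setminus R$, and let $v_R$ be the column vector with entries $1$ and $x_i$, $i\in R$. The relaxation of~\cite[Theorem~1]{Kha26} for the pair $(P,M)$ consists of the linear matrix inequalities (LMIs)
\begin{equation}\label{eq:LMI}
\Lambda\big(f^{M_R}_J\,v_Rv_R^\top\big)\succeq0,\qquad\forall R\subseteq P,\ \forall J\subseteq M_R,
\end{equation}
where $\Lambda$ acts entrywise. In the notation of~\cite{Kha26}, the entries are $\ell(J,U\setminus J)=\Lambda(f^U_J)$ and $\rho(i,J,U\setminus J)=\Lambda(x_i^2f^U_J)$. By the definition of positive semidefiniteness, \eqref{eq:LMI} says that
\begin{equation}\label{eq:pos}
\Lambda\big(f^{M_R}_J\,h^2\big)\ge0\quad\text{for all $R\subseteq P$, $J\subseteq M_R$, and affine functions $h$ of $(x_i)_{i\in R}$.}
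\end{equation}

We use the familiar probabilistic meaning of the RLT inequalities~\cite{Lau03,SA90}.

\begin{observation}\label{obs:prob}
A random vector $\xi\in\{0,1\}^U$ satisfies $\Ex[\xi^S]=z_S$ for all $S\subseteq U$ if and only if $\Pr(\xi=\mathbf 1_J)=\Lambda(f^U_J)$ for all $J\subseteq U$. Indeed, one direction follows from $\Pr(\xi=\mathbf 1_J)=\Ex[f^U_J(\xi)]$, and the other from~\eqref{eq:sum}. By~\eqref{eq:sum} with $S=\emptyset$, the numbers $\Lambda(f^U_J)$ add up to one. Hence such a $\xi$ exists if and only if
\begin{equation}\label{eq:RLT}
\Lambda(f^U_J)\ge0,\qquad\forall J\subseteq U.
\end{equation}
\end{observation}

\section{Exactness and SDP-representability}\label{sec:exact}

Call two distinct nodes \emph{adjacent} if some edge contains both. Let $V_c$, $c\in\cC$, be the connected components of the graph that this relation defines on $V^+$. Let $N_c$ be the set of nodes outside $V_c$ that are adjacent to a node of $V_c$, and put $B:=V\setminus V^+$. Then $N_c\subseteq B$, and every node or edge of $G$ is contained in $B$ or in one of the sets $V_c\cup N_c$.

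Let $G_0$ be the loopless hypergraph on $B$ whose edges are the edges of $G$ contained in $B$, together with all subsets of size at least two of each $N_c$. Its \emph{multilinear polytope} $\MP(G_0)$ is the convex hull of the vectors $(u^S)_S$ with $u\in\{0,1\}^B$, where $S$ ranges over the nodes and edges of $G_0$.

\subsection{Components with at most two nodes}

For graphs, the following statement is Theorem~5 of~\cite{Kha26}.

\begin{theorem}\label{th:main}
Let $G=(V,E,L)$ be a graph or hypergraph with $|V_c|\le2$ for all $c\in\cC$. Then the following constraints form an extended formulation for $\PP(G)$:
\begin{itemize}
\item[\rm(a)] the LMIs~\eqref{eq:LMI} for the pair $(V_c,N_c)$, for each $c\in\cC$;
\item[\rm(b)] $z_{ii}\le z_i$ for each $i\in V^-$;
\item[\rm(c)] any linear extended formulation for $\MP(G_0)$, imposed on the variables $z_S$ indexed by the nodes and edges of $G_0$.
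\end{itemize}
All LMIs have order at most three, and {\rm(c)} can be chosen so that there are $O(2^{|V|})$ variables and constraints in total.
\end{theorem}

We first treat a component with no neighbors. We do not assume $\Lambda(1)=1$ here, so that the lemma also covers conditioning on events of probability zero.

\begin{lemma}\label{lem:two}
Let $|P|\in\{1,2\}$, and let $\Lambda$ be any linear functional satisfying~\eqref{eq:pos} for the pair $(P,\emptyset)$. Then there is a random point $Y\in[0,1]^P$, taking at most two values, such that
\[
\Lambda(1)\,\Ex[Y^S]=\Lambda(x^S)\quad\forall S\subseteq P,\qquad
\Lambda(1)\,\Ex[Y_i^2]\le\Lambda(x_i^2)\quad\forall i\in P.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:sum} and the case $R=\emptyset$ of~\eqref{eq:pos}, we have $0\le\Lambda(x^S)\le\Lambda(1)$ for all $S\subseteq P$. By the case $R=P$, the functional $\Lambda$ is nonnegative on squares of affine functions. So any constant $Y$ works if $\Lambda(1)=0$. Otherwise, rescale so that $\Lambda(1)=1$, and put
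\[
m_i:=\Lambda(x_i)\in[0,1],\qquad y_i:=x_i-m_i,\qquad a_i:=\Lambda(y_i^2)\ge0,\qquad b_i:=m_i(1-m_i).
\]
If $|P|=1$, take $Y=m$. Now let $P=\{1,2\}$ and $\gamma:=\Lambda(y_1y_2)$. We need a point $Y$ with
\begin{equation}\label{eq:goal}
\Ex[Y]=m,\qquad \Cov(Y_1,Y_2)=\gamma,\qquad \Var(Y_i)\le a_i\quad(i=1,2).
\end{equation}
If $\gamma=0$, take $Y=m$ again. The substitution $x_2\mapsto1-x_2$ preserves~\eqref{eq:pos} and $a_1,a_2$, changes the sign of $\gamma$, and is undone by $Y_2\mapsto1-Y_2$. We may therefore assume that $\gamma>0$.

The constraints $\Lambda(x_1(1-x_2))\ge0$ and $\Lambda(x_2(1-x_1))\ge0$ read
\begin{equation}\label{eq:mc}
\gamma\le m_1(1-m_2),\qquad\gamma\le m_2(1-m_1).
\end{equation}
Hence $0<m_i<1$ and $\gamma^2\le b_1b_2$. For every $\tau\in\R$, the cases $R=\{1,2\}$ and $R=\{1\}$ of~\eqref{eq:pos} give
\begin{align*}
0&\le\Lambda\big((y_1+\tau y_2)^2\big)=a_1+2\gamma\tau+a_2\tau^2,\\
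0&\le\Lambda\Big(x_2\big(y_1+\tau(1-m_2)\big)^2+(1-x_2)\big(y_1-\tau m_2\big)^2\Big)=a_1+2\gamma\tau+b_2\tau^2.
\end{align*}
Thus $\gamma^2\le a_1a_2$ and $\gamma^2\le a_1b_2$, and by symmetry $\gamma^2\le b_1a_2$. Together, the four bounds say that
\begin{equation}\label{eq:key}
\gamma^2\le\min\{a_1,b_1\}\cdot\min\{a_2,b_2\}.
\end{equation}

By~\eqref{eq:key}, we can write $\gamma=\sigma_1\sigma_2$ with $\sigma_i>0$ and $\sigma_i^2\le\min\{a_i,b_i\}$. Combining $\sigma_i^2\le b_i$ with~\eqref{eq:mc}, we get
\[
\sigma_i\sigma_j\le m_i(1-m_j),\qquad\forall i,j\in\{1,2\}.
\]
So $t:=\max_i\sigma_i/m_i$ satisfies $t\sigma_j\le1-m_j$ and $\sigma_j/t\le m_j$ for $j=1,2$. In other words, $m+t\sigma$ and $m-\sigma/t$ both lie in $[0,1]^2$. Let
\[
Y:=m+W\sigma,\qquad\text{where }\ \Pr(W=t)=\frac1{1+t^2},\quad\Pr(W=-1/t)=\frac{t^2}{1+t^2}.
\]
Since $\Ex[W]=0$ and $\Ex[W^2]=1$, the point $Y$ has mean $m$ and covariance matrix $\sigma\sigma^\top$. This gives~\eqref{eq:goal}.
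\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Validity.} The constraints are convex, so it suffices to lift each point $z$ of the set in braces in~\eqref{eq:PP}. Let $u:=(z_i)_{i\in V}$, and set $z_S:=u^S$ and $z_{ii}^S:=z_{ii}u^S$. The matrix in~\eqref{eq:LMI} becomes $f^{M_R}_J(u)\big(v_R(u)v_R(u)^\top+D\big)$, where $D$ is diagonal with entries $0$ and $z_{ii}-u_i^2\ge0$, $i\in R$. This gives~(a). For $i\in V^-$ we have $z_{ii}\le u_i^2\le u_i$, which is~(b). For $S\subseteq B$, the numbers $u^S$ are the moments of independent Bernoulli variables with means $u_i$, so~(c) can be satisfied.

\smallskip
\emph{Exactness.} Let $z$ satisfy (a)--(c). By~(c), there is a random vector $\xi\in\{0,1\}^B$ with $\Ex[\xi^S]=z_S$ for every node and edge $S$ of $G_0$. For $c\in\cC$ and $J\subseteq N_c$, let $A_{c,J}$ be the event that $\xi$ equals $\mathbf 1_J$ on $N_c$. By Observation~\ref{obs:prob}, $\Pr(A_{c,J})=\Lambda(f^{N_c}_J)$. Since
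\[
f^{N_c}_J\,f^{V_c\setminus R}_K=f^{(V_c\cup N_c)\setminus R}_{J\cup K},\qquad\forall R\subseteq V_c,\ \forall K\subseteq V_c\setminus R,
\]
constraint~(a) implies that the functional $g\mapsto\Lambda(f^{N_c}_Jg)$ satisfies~\eqref{eq:pos} for the pair $(V_c,\emptyset)$. Let $Y_{c,J}\in[0,1]^{V_c}$ be the random point that Lemma~\ref{lem:two} gives for this functional, and take all these points independent of $\xi$.

Define $X\in[0,1]^V$ to equal $\xi$ on $B$, and to equal $Y_{c,J}$ on $V_c$ when $A_{c,J}$ occurs. For $S\subseteq V_c$, $T\subseteq N_c$, and $i\in V_c$, Lemma~\ref{lem:two} and~\eqref{eq:sum} give
\begin{align}
\Ex[X^{S\cup T}]&=\sum_{J:\,T\subseteq J\subseteq N_c}\Pr(A_{c,J})\,\Ex\big[Y_{c,J}^S\big]
=\sum_{J:\,T\subseteq J\subseteq N_c}\Lambda\big(f^{N_c}_Jx^S\big)=z_{S\cup T},\label{eq:mom1}\\
\Ex[X_i^2]&=\sum_{J\subseteq N_c}\Pr(A_{c,J})\,\Ex\big[(Y_{c,J})_i^2\big]
\le\sum_{J\subseteq N_c}\Lambda\big(f^{N_c}_Jx_i^2\big)=z_{ii}.\label{eq:mom2}
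\end{align}
Every node or edge $S$ of $G$ lies in $B$ or in some $V_c\cup N_c$, so $\Ex[X^S]=z_S$ for all of them. For each node $i$ with a loop, put $\delta_i:=z_{ii}-\Ex[X_i^2]$. If $i\in V^+$, then $\delta_i\ge0$ by~\eqref{eq:mom2}. If $i\in V^-$, then $X_i$ is binary, so $\delta_i=z_{ii}-z_i\le0$ by~(b).

Consider the random vector with coordinates $X^S$ on the nodes and edges of $G$, and $X_i^2+\delta_i$ on the loops. It takes finitely many values, all in the set in braces in~\eqref{eq:PP}. Its mean is the projection of $z$ onto $\R^{V\cup E\cup L}$, which therefore belongs to $\PP(G)$.

\smallskip
\emph{Size.} For each $c$, system~(a) has at most $8\cdot2^{|N_c|}$ variables and $9\cdot2^{|N_c|}$ LMIs, each of order at most three. By Observation~\ref{obs:prob}, we may take~\eqref{eq:RLT} with $U=B$ as~(c). The total size is then $O\big((|\cC|+1)2^{|B|}\big)$, which is $O(2^{|V|})$ because $|\cC|+1\le2^{|V^+|}$.
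\end{proof}

The proof of the main theorem is now complete. Theorem~4 of~\cite{Kha26}, which is the central step of the original argument, becomes a special case.

\begin{corollary}\label{cor:complete}
Suppose that $E$ contains all subsets of $V$ of size at least two, that $|V^+|=2$, and that $V^-=\emptyset$. Then the LMIs~\eqref{eq:LMI} for the pair $(V^+,B)$ form an extended formulation for $\PP(G)$ with $|V|+|E|-1$ additional variables.
\end{corollary}

\begin{proof}
The only component is $V^+$, and its set of neighbors is $B$. Taking $R=V^+$ and $h=1$ in~\eqref{eq:pos} gives~\eqref{eq:RLT} with $U=B$, so~(c) is redundant. The additional variables are the $z_{ii}^S$ with $S\ne\emptyset$, and there are $2(2^{|V|-1}-1)=|V|+|E|-1$ of them.
\end{proof}

\subsection{Larger components}

The bound $|V_c|\le2$ entered the proof of exactness only through Lemma~\ref{lem:two}. Any other source of the points $Y_{c,J}$ serves equally well, and this gives Theorem~6 of~\cite{Kha26}.

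\begin{theorem}\label{th:large}
Let $G$ be a graph with $|V_c|\le p$ for all $c\in\cC$. Let $\cF$ be an extended formulation for $\QP_p$, and put $\widehat\cF:=\{(\lambda,\lambda w):\lambda\ge0,\ w\in\cF\}$. For each component with more than two nodes, and optionally for any other, identify $V_c$ with $|V_c|$ of the $p$ indices and replace {\rm(a)} by
\begin{equation}\label{eq:large}
\begin{aligned}
&\big(\Lambda(f^{N_c}_J),\,w^{c,J}\big)\in\widehat\cF&&\forall J\subseteq N_c,\\
&z_{S\cup T}=\sum_{J:\,T\subseteq J\subseteq N_c}w^{c,J}_S&&\text{for all nodes and edges $S\cup T$ with $\emptyset\ne S\subseteq V_c$, $T\subseteq N_c$},\\
&z_{ii}\ge\sum_{J\subseteq N_c}w^{c,J}_{ii}&&\forall i\in V_c.
\end{aligned}
\end{equation}
Together with {\rm(b)} and {\rm(c)}, this gives an extended formulation for $\QP(G)$.
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{th:main}. For validity, note that $\widehat\cF$ is convex. Pad $(u_i)_{i\in V_c}$ with zeros to a point $\bar u\in[0,1]^p$, let $w\in\cF$ project to $(\bar u,\bar u\bar u^\top)$, and set $w^{c,J}:=f^{N_c}_J(u)\,w$. Then~\eqref{eq:large} follows from~\eqref{eq:sum}.

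For exactness, the first line of~\eqref{eq:large} gives $w^{c,J}=\Pr(A_{c,J})\,w$ for some $w\in\cF$. By the definition of $\QP_p$, the projection of $w$ lists the first and second moments of a random point of $[0,1]^p$ with finitely many values. Let $Y_{c,J}$ be the restriction of this point to $V_c$. The last two lines of~\eqref{eq:large} now give the conclusions of~\eqref{eq:mom1} and~\eqref{eq:mom2} for the nodes, edges, and loops that meet $V_c$. The rest of the proof is unchanged.
\end{proof}

Anstreicher and Burer~\cite{AB10} express $\QP_3$ as a linear image of the set of six-tuples of positive semidefinite, entrywise nonnegative $4\times4$ matrices whose entries have total sum one. For this $\cF$, the cone $\widehat\cF$ is obtained by requiring the total sum to be $\lambda$. Hence $\QP(G)$ is SDP-representable if $|V_c|\le3$ for all $c\in\cC$, which is Corollary~3 of~\cite{Kha26}. We rely on~\cite{AB10} only for components with three nodes.

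\section{Formulations of polynomial size}\label{sec:poly}

Let $\bar G$ be the graph on $B$ in which two nodes are adjacent if they lie in a common edge of $G_0$. When $G$ is a graph, $\bar G$ arises by deleting $V^+$ and turning each $N_c$ into a clique. In that case the next result is Theorem~7 of~\cite{Kha26}. The formulation for $\MP(G_0)$ used in its proof is well known~\cite{BM18,WJ04}, and we include the argument for completeness.

\begin{theorem}\label{th:poly}
Suppose that $|V_c|\le2$ for all $c\in\cC$, and let $\kappa$ be the treewidth of $\bar G$. Then the formulation of Theorem~\ref{th:main} can be chosen to have $O(2^\kappa|V|)$ variables and constraints. If $\kappa\in O(\log|V|)$, then such a formulation of polynomial size can be constructed in polynomial time.
\end{theorem}

\begin{proof}
Take a tree decomposition of $\bar G$ of width $\omega$. After merging adjacent nested bags, it has at most $|V|$ bags. Each edge of $G_0$ and each $N_c$ is a clique of $\bar G$, and so lies in a bag. We claim that the inequalities~\eqref{eq:RLT}, imposed for every bag $U$, can serve as~(c).

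They hold when $z_S=u^S$ for a binary vector $u$. Conversely, suppose that they hold. By Observation~\ref{obs:prob}, each bag carries a distribution with moments $z_S$, and these distributions agree on intersections of bags. Root the tree and sample the bags from the root down, each conditionally on the nodes it shares with its parent. The other nodes of a bag have not been sampled earlier, because the bags containing any given node form a subtree. The resulting $\xi\in\{0,1\}^B$ thus has the prescribed distribution on every bag. Hence $\Ex[\xi^S]=z_S$ for all nodes and edges $S$ of $G_0$, which proves the claim.

Since $|N_c|\le\omega+1$ for all $c$, constraints (a)--(c) have total size $O(2^\omega|V|)$. Taking $\omega=\kappa$ gives the first assertion. Given $k$, the algorithm of Korhonen~\cite{Kor21} runs in time $2^{O(k)}|V|$ and either finds a tree decomposition of width at most $2k+1$ or reports that the treewidth exceeds $k$. Running it for $k=0,1,2,\dots$ until it succeeds gives the second assertion.
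\end{proof}

For $p=3$ and the formulation $\cF$ of~\cite{AB10}, system~\eqref{eq:large} also has size $O(2^{|N_c|})$. The same count therefore applies to graphs with $|V_c|\le3$ for all $c\in\cC$, and yields Corollary~4 of~\cite{Kha26}.

\end{document}
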